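# Near-linear average time for the integer knapsack problem with smooth random values

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an exact algorithm for the integer (unbounded) knapsack problem with real data and bounds its average running time. The weights are arbitrary. The values are random and may be dependent, but must be $\phi$-smooth: given all the other data, each value has density at most $\phi/\max\{1,t\}$ at $t$, where $\phi\ge1$. For $n$ items and unit capacity, the expected number of arithmetic operations is $O(n\phi\log^8M)$, where $M$ is a given upper bound on $n$, $\phi$, the values and the reciprocals of the weights. Except with probability $O(M^{-10})$, the algorithm reaches the optimum greedily, without withdrawing any unit it has selected. If $g$ of the items are in limited supply, the bound is $O(n\phi(g+\log M)^2\log^6M)$.

*Keywords:* Knapsack; Integer programming; Greedy algorithms; Average-case analysis; Smoothed analysis

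## 1. Introduction

The integer knapsack problem asks how many units of each of $n$ items to pack so that their total value is greatest and their total weight stays within a given capacity. The problem is NP-hard. Dynamic programming solves it in time that grows polynomially with the magnitude of integer weights or values (see [6,7,19] for recent bounds), but these guarantees do not apply when both are real. Yet many randomly generated instances are easy in practice [1], and greedy rules often solve them exactly. Two such rules are the density-ordered heuristic, which favors the largest ratio of value to weight, and the total-value heuristic [11], which favors the item that can contribute most in the remaining capacity.

Kohli, Krishnamurti and Mirchandani [12] bounded the average performance of these heuristics without assuming independence or a particular distribution. Their bounds depend on a parameter $p$, the least probability that a step of the heuristic agrees with an optimal solution. They estimated $p$ by simulation and left its derivation open. Behind their analysis lies a broader question. Under weak conditions on the data, can the problem be solved exactly, on average, at nearly the cost of a greedy heuristic?

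Most probabilistic work on exact algorithms concerns the 0–1 problem. Beier and Vöcking obtained almost linear average time for independent uniform data [3]. They also obtained polynomial average time for arbitrary weights and independent random values [4], a model in the spirit of smoothed analysis [18]. For values in $[0,1]$ with densities at most $\phi$, the latter bound was improved to $O(n^3\phi)$ [2]. Extensions to integer variables appear in [2,17], but their bounds grow polynomially with the range of the variables. In the integer knapsack problem this range can be exponential in the length of the input. The usual conversion to a 0–1 problem, which groups units in powers of two, does not help, because the groups formed from one item have proportional values.

We allow arbitrary weights and require only that no value can be predicted too accurately from the remaining data. Specifically, the conditional density of each value at $t$ must be at most $\phi/\max\{1,t\}$. This covers independent values in $[0,1]$ with densities at most $\phi$. After scaling, it covers continuous versions of the uncorrelated, weakly correlated and almost strongly correlated test classes of [14], with constant $\phi$. It also covers arbitrary, and arbitrarily dependent, values of at least 1 that are multiplied by independent uniform factors from $[1,1+\sigma]$. In this last case $\phi=1+1/\sigma$.

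Such randomness does not rescue the two classical heuristics. Consider a knapsack of unit capacity and three items with weights $0.61$, $0.6$ and $0.4$. Let their values be independent and uniform on $[1.1,1.2]$, $[0.9,1]$ and $[0.4,0.5]$, so that $\phi=12$. Both heuristics always select the first item, after which nothing fits. The optimal solution always consists of the other two items. Thus $p=0$, and a different selection rule is needed.

We give a procedure that is exact on every instance. Under the above condition it takes $O(n\phi\log^8M)$ arithmetic operations on average, where the capacity is 1 and $M$ bounds $n$, $\phi$, the values and the reciprocal weights. For fixed $\phi$ and $M$ polynomial in $n$, this is within a polylogarithmic factor of the time needed to read the data. The procedure looks ahead before each selection. With probability $1-O(M^{-10})$, it never withdraws a selection and its selections add up to the optimal solution.

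If $g$ items are in limited supply, the bound becomes $O(n\phi(g+\log M)^2\log^6M)$. The case $g=n$ is the bounded knapsack problem. For either problem, we know of no earlier bound on the average time, with arbitrary weights, that is even polynomial in $n$, $\phi$ and $\log M$.

Several ingredients come from earlier work. Rounding values and grouping units are standard in approximation schemes [10,13]. Increasing the precision until the optimum is certified is due to Beier and Vöcking [5], whose analysis builds on the isolation lemma [15]. Lemma 1 adapts the exchange argument of Eisenbrand and Shmonin [8]. The geometric classes in Lemma 7, and the reflection argument that follows it, go back to Hayes and Larman [9].

The new ingredient is a *margin* for each item, which measures the cost of changing its number of units by more than a fixed fraction. Only logarithmically many such changes occur as the value of the item varies, so small margins are rare. Nevertheless, the margins control all changes, however small, and the sum of their reciprocals bounds the work of the look-ahead.

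Section 2 sets out the notation and the procedure. Section 3 proves that the procedure is exact and bounds its running time in terms of the margins. Section 4 derives the average bound. Section 5 lists open questions.

## 2. Notation and procedure description

The capacity is 1. Item $i$ has unit weight $0<w_i\le1$, unit value $v_i>0$ and supply $b_i$. The supply is a positive integer for $g$ of the items and is infinite for the others, so $g=0$ gives the integer knapsack problem. A *packing* is an integer vector $x$ with $0\le x\le b$ and $w\cdot x\le1$. Let $Z$ be the optimal value and $x^*$ the lexicographically first optimal packing. The *loss* of a packing $x$ is $Z-v\cdot x$.

The procedure is given a number $M=2^L$, with $L\ge1$ an integer, such that $M\ge n$, $M\ge v_i$ and $M\ge1/w_i$ for all $i$. A packing then has at most $M$ units in all, and $Z\le M^2$. We may assume that finite supplies are at most $M$. Put

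$$k=27L,\qquad K=g+2k,\qquad \rho=M^{-22},$$

and write $\bar t=\max\{1,t\}$ for real $t$.

Running time is the number of arithmetic operations and comparisons on real numbers. Rounding down is used only to produce integers with $O(L)$ bits. All implied constants are absolute.

The procedure maintains integer vectors $\ell\le u$, an estimate $T$ of $Z$, and a tolerance $\Delta$. The vector $\ell$ counts the units already selected. At most $r_i=u_i-\ell_i$ further units of item $i$ remain under consideration. Each round builds a network, uses it to update $\ell$, $u$ and $T$, and halves $\Delta$.

*Batches.* Consider an item with $r_i\ge1$. Let $R_j=\lfloor r_i/2^j\rfloor$, and let $J$ be the least integer with $J\ge3$ and $R_J=0$. Divide the $r_i$ units into batches $1,\dots,J$, where batch $j$ has $R_{j-1}-R_j$ units. This number is $R_j$ or $R_j+1$, and the later batches have $R_j$ units together. Hence the numbers of units in subsets of the batches are exactly $0,1,\dots,r_i$.

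If two subsets of the first $j$ batches first disagree at batch $c$, their numbers of units differ by at least $R_c-(R_c-R_j)=R_j$. Therefore two such subsets with unequal numbers of units differ by at least

$$\max\{1,R_j\}\ge r_i/2^{j+1}\quad\text{units.}\tag{1}$$

*Stages.* Stage $(i,3)$ chooses a subset of the first three batches of item $i$. For $3<j\le J$, stage $(i,j)$ accepts or rejects batch $j$. An item has at most $L$ stages, and a stage has at most eight choices. The *size* of stage $(i,j)$ is $r_iv_i/2^j$, which is the total value of batch $j$ up to rounding. Number the stages of all items $1,\dots,E$ so that their sizes satisfy $s_1\ge\dots\ge s_E$, and put $s_{E+1}=0$.

*Network.* Let $\delta=\Delta/(4KL)$. A node in layer $e$ is a pair $(e,q)$ with $q$ an integer, and its *level* is $v\cdot\ell+q\delta$. A choice at stage $e$ that takes $a$ units of item $i$ gives an arc of length $aw_i$ from $(e,q)$ to $(e+1,\,q+\lfloor av_i/\delta\rfloor)$. Starting from $(1,0)$, we generate the layers in order, keeping only the reachable nodes that satisfy

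$$T-\Delta-8Ks_e\ \le\ v\cdot\ell+q\delta\ \le\ T+\Delta.\tag{2}$$

A path from $(1,0)$ to layer $E+1$ is *admissible* if its length is at most $1-w\cdot\ell$. It *describes* the vector obtained by adding its chosen units to $\ell$.

**Procedure BATCH-GREEDY**

1. $\ell:=0$; $u_i:=\min\{b_i,\lfloor1/w_i\rfloor\}$ for all $i$; $T:=0$; $\Delta:=M^2$;
2. **while** $\ell\ne u$ and $\Delta\ge M^{-15}$ **do**
3. $\quad$ build the network and find the arcs that lie on admissible paths;
4. $\quad T:=$ the highest level at which an admissible path ends;
5. $\quad$ **for** each $i$ with $r_i\ge1$ **do**
6. $\qquad a_i^-,a_i^+:=$ the fewest and the most units that an admissible path takes at stage $(i,3)$;
7. $\qquad(\ell_i,u_i):=(\ell_i+a_i^-,\ \ell_i+a_i^++\lfloor r_i/8\rfloor)$;
8. $\quad\Delta:=\Delta/2$;
9. **if** $\ell=u$ **then** return $\ell$ **else** return the result of LIST.

There are at most $17L+1$ rounds. Each layer is obtained by merging at most eight shifted copies of the preceding sorted layer. One forward and one backward shortest-path pass identify the arcs on admissible paths. Including the sorting of the stages, a round with $N$ nodes therefore takes time $O(nL^2+N)$.

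*The safeguard LIST.* This routine rounds each $v_i$ down to a multiple of $M^{-6}$. For each $i$ and each integer $0\le q\le M^8$, it computes the least weight with which items $i,\dots,n$ reach rounded value at least $qM^{-6}$, using at most $\min\{b_j,M\}$ units of each item $j$. The usual recursion does this in time $O(nM^9)=O(M^{10})$.

The table gives the largest rounded value $Z'$ of a packing. A depth-first search then lists all packings with rounded value at least $Z'-M^{-5}$. It extends a partial vector only if the table shows that a completion exists, and so spends $O(nM)=O(M^2)$ time per listed packing. LIST returns the listed packing with the highest true value.

## 3. Performance on a given instance

Nothing is random in this section. Call item $i$ *interior* in a packing $x$ if $0<x_i<b_i$. Call a packing *sparse* if it has at most $2k$ interior items. A sparse packing has at most $K$ nonzero components.

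The network is designed to retain the best sparse packings. The first lemma shows why these suffice.

**Lemma 1.** *Either $x^*$ has fewer than $k$ interior items, or there are two distinct sparse packings with loss at most $\rho$. In particular, some sparse packing has loss at most $\rho$.*

**Proof.** Suppose a packing has at least $k$ interior items, and choose $k$ of them. Each of their $2^k$ subsets, with one unit per item, is a packing and has value in $[0,M^2]$. Two subsets thus differ in value by at most $M^2/(2^k-1)\le M^{-24}$. Their difference is a nonzero vector $d\in\{0,1,-1\}^n$, supported on the chosen items, with $|v\cdot d|\le M^{-24}$. Choose its sign so that $w\cdot d\le0$. Then $d$ has a negative component.

Add $d$ to the packing repeatedly until one of the chosen items ceases to be interior. This takes at most $M$ additions, and each addition yields a packing. No new item becomes interior.

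If $x^*$ has at least $k$ interior items, start from $x^*$ and repeat this operation until fewer than $k$ remain. There are at most $nM$ additions in all, so every packing encountered has loss at most $nM\cdot M^{-24}\le\rho$. The last packing has fewer than $k$ interior items. The packing just before the last addition differs from it in at least one and at most $k$ components. Both are therefore sparse. □

The next lemma says that no round discards any of these packings.

**Lemma 2.** *At the start of each round, and when the loop ends, we have $0\le\ell\le u\le b$ and $Z-\Delta\le T\le Z$, and every sparse packing with loss at most $\rho$ lies between $\ell$ and $u$. In each round an admissible path exists, and every admissible path describes a packing with loss at most $2\Delta$.*

**Proof.** The first sentence holds initially. Suppose it holds at the start of a round.

An admissible path describes a vector between $\ell$ and $u$ with weight at most 1, which is a packing. Its value is at least the final level of the path. By (2), that level is at least $T-\Delta\ge Z-2\Delta$.

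Let $x$ be a sparse packing with loss at most $\rho$. One exists by Lemma 1. Express $x-\ell$ as a choice at each stage. At most $KL$ of these choices take a positive number of units, so rounding removes at most $KL\delta=\Delta/4$ of value.

Just before stage $e$, suppose the next stage of item $i$ is $(i,j)$. The undecided units of item $i$ number at most $8r_i/2^j$, so their value is at most $8s_e$. At most $K$ items contribute to $x-\ell$. Since $\rho\le\Delta/4$, the level reached in layer $e$ is at least

$$v\cdot x-8Ks_e-\Delta/4\ \ge\ Z-\Delta/2-8Ks_e.$$

It is also at most $Z\le T+\Delta$. Thus (2) holds in every layer, and an admissible path describes $x$.

This path ends at level at least $Z-\Delta/2$, and no admissible path ends above $Z$. Hence Line 4 gives $Z-\Delta/2\le T\le Z$. The batches of item $i$ after the third contain $\lfloor r_i/8\rfloor$ units. Hence Line 7 gives a subinterval of $[\ell_i,u_i]$ that contains $x_i$. □

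We now define the margins. Let

$$m_i=\min\{x_i^*,\ b_i-x_i^*\}.$$

A packing $y$ *departs at* $i$ if $|y_i-x_i^*|>m_i/8$. The *margin* $\mu_i$ is the largest number in $[0,1]$ such that

$$Z-v\cdot y\ \ge\ \mu_i\,|y_i-x_i^*|\,\bar v_i\quad\text{for every packing } y \text{ that departs at } i.\tag{3}$$

Let $\mu=\min_i\mu_i$. Definition (3) concerns only large relative changes. The following lemma shows that it also controls small ones, because a small change can be repeated until it is large.

**Lemma 3.** *(a) Let $d\ne0$ be an integer vector with $|d_i|\le m_i$ for all $i$. Then $|v\cdot d|\ge\mu|d_i|\bar v_i$ for some $i$ with $d_i\ne0$.*

*(b) Every packing other than $x^*$ has loss at least $\mu$.*

**Proof.** (a) Replacing $d$ by $-d$ if necessary, assume $w\cdot d\le0$. Let $\tau\ge1$ be the minimum of $\lfloor m_i/|d_i|\rfloor$ over the items with $d_i\ne0$, and let item $i$ attain it. Then $y=x^*+\tau d$ is a packing. Also $2\tau|d_i|\ge(\tau+1)|d_i|>m_i$, so $y$ departs at $i$. By (3),

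$$\tau|v\cdot d|=Z-v\cdot y\ge\mu\tau|d_i|\bar v_i.$$

(b) If $y\ne x^*$ departs at some item, apply (3). Otherwise apply (a) to $d=y-x^*$. □

Lemma 4 uses the margins to bound the number of units still under consideration.

**Lemma 4.** *Suppose $\mu>0$. At the start of every round,*

$$r_i\le\frac{m_i}{2}+\frac{16\Delta}{\mu_i\bar v_i}\quad\text{for all } i.\tag{4}$$

*If $\mu>M^{-13}$, the loop ends with $\ell=u$.*

**Proof.** Initially $r_i\le M$, $\bar v_i\le M$ and $\Delta=M^2$, so (4) holds. An item with $r_i=0$ keeps $r_i=0$.

Consider an item with $r_i\ge1$ in some round. Let $y^-$ and $y^+$ be packings described by admissible paths that attain $a_i^-$ and $a_i^+$. Then $y_i^+\ge\ell_i+a_i^+$ and $y_i^-\le\ell_i+a_i^-+\lfloor r_i/8\rfloor$. The new value of $r_i$ is therefore

$$r_i'=a_i^+-a_i^-+\lfloor r_i/8\rfloor\ \le\ y_i^+-y_i^-+r_i/4.\tag{5}$$

Both packings have loss at most $2\Delta$. By (3), $|y_i^\pm-x_i^*|\le m_i/8+2\Delta/(\mu_i\bar v_i)$. Substituting this and (4) in (5) gives

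$$r_i'\le\frac{3m_i}{8}+\frac{8\Delta}{\mu_i\bar v_i},$$

which implies (4) for the tolerance $\Delta/2$.

Now let $\mu>M^{-13}$. In a round with $\Delta\le M^{-14}$ we have $2\Delta<\mu$, so $y^-=y^+=x^*$ by Lemma 3(b). Then (5) gives $r_i'\le r_i/4$. The loop allows $L+1$ such rounds, and these reduce any $r_i\le M$ to zero. □

Lemma 5 is the main step. A stage of small size has few nodes because the interval (2) is short. A stage of large size has few nodes because Lemma 3 keeps the reachable values far apart.

**Lemma 5.** *If $\mu>\rho$, the network in every round has $O\big(K^2L^3\sum_i1/\mu_i\big)$ nodes.*

**Proof.** Let $N_e$ be the number of nodes in layer $e$. Since $N_{E+1}\le8N_E$, it suffices to consider $e\le E$. By (2),

$$N_e\le1+\frac{2\Delta+8Ks_e}{\delta}=O\!\left(KL+\frac{K^2Ls_e}{\Delta}\right).\tag{6}$$

An item has at most $L\le K$ stages, and their sizes halve from one to the next. Thus, for any $S\ge\Delta$, the stages of one item that have size at most $S$ contribute

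$$O(K^2LS/\Delta)\tag{7}$$

nodes in all.

Call an item with $r_i\ge1$ *settled* if $r_i\le m_i$, and *unsettled* otherwise. By Lemma 3(b), only $x^*$ has loss at most $\rho$. Lemma 1 then shows that $x^*$ has fewer than $k$ interior items. Every settled item is interior in $x^*$, so fewer than $k$ items are settled.

*Case 1: stages of unsettled items.* If $r_i>m_i$, then (4) gives $r_i\bar v_i\le32\Delta/\mu_i$. Every stage of item $i$ therefore has size at most $4\Delta/\mu_i$. By (7), the unsettled items contribute $O(K^2L\sum_i1/\mu_i)$ nodes.

*Case 2: stages of settled items with size at most $4\Delta/\mu$.* By (7), these contribute $O(kK^2L/\mu)=O(K^2L^2/\mu)$ nodes.

*Case 3: stages $e$ with $s_e>4\Delta/\mu$.* By Case 1, such a stage and all earlier stages belong to settled items. There are fewer than $kL$ such stages.

For each node in layer $e$, fix a path from $(1,0)$ to it, and let $z$ be the vector of units chosen on that path. The level of the node is at most $v\cdot\ell+v\cdot z$, and falls short of it by at most $kL\delta\le\Delta/4$. Hence each vector $z$ arises from at most $kL+1$ nodes. By (2) and $s_e>4\Delta$, all the numbers $v\cdot z$ lie in an interval of length

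$$8Ks_e+2\Delta+\Delta/4\le9Ks_e.$$

Let $z\ne z'$ be two of these vectors, and put $d=z-z'$. Only settled items occur in them, so $|d_i|\le m_i$ for all $i$. Lemma 3(a) gives an item $i$ with $d_i\ne0$ and $|v\cdot d|\ge\mu|d_i|v_i$. Let $(i,j)$ be the last stage of this item before stage $e$. By (1) and the order of the stages,

$$|v\cdot d|\ \ge\ \mu\,\frac{r_iv_i}{2^{j+1}}\ \ge\ \frac{\mu s_e}{2}.$$

There are consequently at most $18K/\mu+1$ distinct vectors $z$, and $N_e=O(KL^2/\mu)$. The stages in Case 3 contribute $O(KL^4/\mu)=O(K^2L^3/\mu)$ nodes.

Adding the three cases and using $1/\mu\le\sum_i1/\mu_i$ proves the lemma. □

Theorem 6 collects these results. Let $F(\gamma)$ denote the set of packings with loss at most $\gamma$.

**Theorem 6.** *Procedure BATCH-GREEDY returns an optimal packing for every instance. Moreover:*

*(a) The loop takes time $O(nK^2L^2M^{17})$. If $\mu>\rho$, it takes time $O\big(K^2L^4\sum_i1/\mu_i\big)$.*

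*(b) If $\mu>M^{-13}$, then $\ell$ increases monotonically to $x^*$ and LIST is not called.*

*(c) When called, LIST takes time $O\big(M^{10}+M^2(|F(2M^{-5})|-1)\big)$.*

**Proof.** Suppose the loop ends with $\ell=u$. By Lemma 2, $\ell$ is the only sparse packing with loss at most $\rho$. Lemma 1 implies that $x^*$ is sparse, so $\ell=x^*$.

Suppose LIST is called. Its rounding lowers the value of any packing by at most $M^{-5}$, so $Z-M^{-5}\le Z'\le Z$. It follows that $x^*$ is listed and that every listed packing belongs to $F(2M^{-5})$. This proves optimality and (c).

Every stage has size at most $M^2$. By (6), which does not use the margins, a round has $O(nK^2L^2M^2/\Delta)$ nodes. Summing over the tolerances gives the first bound in (a). The second follows from Lemma 5, since there are $O(L)$ rounds and $\sum_i1/\mu_i\ge n$. Part (b) follows from Lemma 4, as Line 7 never decreases $\ell$. □

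## 4. Average performance

Fix the weights, the supplies and $M$, and let the values be random in $(0,M]$. For $\phi\ge1$, call the values *$\phi$-smooth* if, for each $i$, the conditional distribution of $v_i$ given the other values has density at most $\phi/\bar t$ at $t$. If the weights are also random, the results apply conditionally on them.

We first show that small margins are unlikely. The range of the variables enters only through its logarithm.

**Lemma 7.** *If the values are $\phi$-smooth, then $\Pr[\mu_i\le\eta]=O(\phi L\eta)$ for every $i$ and every $\eta>0$.*

**Proof.** We may assume $\eta\le1/6$. Condition on all values except $v_i$. For real $t$, let $\xi(t)$ be the number of units of item $i$ in the lexicographically first optimal packing when $v_i$ is replaced by $t$. Adding the optimality inequalities at $t$ and $t'$ gives $(t-t')(\xi(t)-\xi(t'))\ge0$. Thus $\xi$ is nondecreasing, and $\xi(v_i)=x_i^*$.

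Put $c(0)=-1$ and $c(a)=\lfloor\log_{17/16}a\rfloor$ for integers $a\ge1$. Define

$$\chi(a)=\begin{cases}c(a)&\text{if } b_i=\infty,\\ c(a)-c(b_i-a)&\text{otherwise.}\end{cases}$$

Both $c(a)$ and $-c(b_i-a)$ are nondecreasing in $a$. So if $\chi(a)=\chi(a')$, each term agrees at $a$ and $a'$, and

$$|a-a'|\le\min\{a,\,b_i-a\}/16.\tag{8}$$

The function $\chi(\xi(t))$ is nondecreasing and takes $O(L)$ values. It therefore has $O(L)$ jump points, and these do not depend on $v_i$.

Suppose $\mu_i\le\eta$. Then some packing $y$ has $D=|y_i-x_i^*|>m_i/8$ and loss at most $\eta D\bar v_i$. Let $t=v_i\pm3\eta\bar v_i$, with the sign of $y_i-x_i^*$. Evaluate all packings with $t$ in place of $v_i$, and subtract the common amount $(t-v_i)x_i^*$. The packing $y$ receives at least $Z+2\eta D\bar v_i$. A packing $z$ with $|z_i-x_i^*|\le D/2$ receives at most $Z+\tfrac32\eta D\bar v_i$. Hence

$$|\xi(t)-x_i^*|>D/2>m_i/16.$$

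By (8), some jump point $\theta$ satisfies $|v_i-\theta|\le3\eta\bar v_i$.

For a fixed $\theta$, this inequality implies $|\bar v_i-\bar\theta|\le\bar v_i/2$, and so $\tfrac23\bar\theta\le\bar v_i\le2\bar\theta$. It thus confines $v_i$ to a set of measure at most $12\eta\bar\theta$, on which the density is at most $3\phi/(2\bar\theta)$. Its probability is at most $18\phi\eta$. Summing over the jump points proves the lemma. □

This proof does not use the capacity constraint, and it yields an isolation lemma for general integer programs. Consider any nonempty feasible set $\{x\in\mathbb Z^n:Ax=f,\ 0\le x\le b\}$ with all $b_i\le M$, and a $\phi$-smooth objective. The optimum is unique with probability 1. In that case every feasible $y\ne x^*$ departs at some item, since otherwise $2x^*-y$ would be feasible and at least as good as $x^*$. So a second solution lies within $\eta$ of the optimum with probability $O(n\phi\eta\log M)$.

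The next lemma controls the cost of LIST. A family of sets *shatters* a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. We use Pajor's lemma [16]: a family of subsets of a finite set shatters at least as many sets as it has members.

**Lemma 8.** *If the values are $\phi$-smooth, then $\mathrm E|F(\gamma)|\le(1+2M\phi\gamma)^n$ for every $\gamma>0$.*

**Proof.** Represent a packing $y$ by the set $\{(i,a):1\le a\le y_i\}$, a subset of $\{1,\dots,n\}\times\{1,\dots,M\}$. A shattered set cannot contain both $(i,a)$ and $(i,a')$ with $a<a'$, because every member containing the second pair contains the first. It therefore has the form $I=\{(i,a_i):i\in H\}$ for some set $H$ of items.

Fix such a set $I$ and condition on the values outside $H$. For $t\in\mathbb R^H$ define

$$h(t)=\max_y\Big\{\sum_{i\in H}t_i\big(y_i-a_i+\tfrac12\big)+\sum_{i\notin H}v_iy_i\Big\},$$

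where $y$ ranges over all packings. Call $t$ *critical* if $F(\gamma)$ shatters $I$ when the values in $H$ equal $t$.

Let $t$ and $t'$ be critical. At $t$, some packing $y$ with loss at most $\gamma$ has $y_i\ge a_i$ for exactly those $i\in H$ with $t_i'\ge t_i$. Evaluating $y$ at $t'$ gives

$$h(t')\ge h(t)-\gamma+\tfrac12\|t'-t\|_1.$$

Adding the same inequality with $t$ and $t'$ exchanged gives $\|t-t'\|_1\le2\gamma$. All critical points thus lie in a cube of side $2\gamma$ determined by the values outside $H$.

Given all the other values, each $v_i$ with $i\in H$ lies in its side of the cube with probability at most $2\phi\gamma$. Applying this to one coordinate at a time shows that $I$ is shattered with probability at most $(2\phi\gamma)^{|H|}$. By Pajor's lemma,

$$\mathrm E|F(\gamma)|\le\sum_HM^{|H|}(2\phi\gamma)^{|H|}=(1+2M\phi\gamma)^n.\qquad\square$$

Theorem 9 combines Lemmas 7 and 8 with Theorem 6 to give the main result.

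**Theorem 9.** *Let the capacity be 1, and let $M\ge\max\{2,n,\phi\}$ be a power of two. Let the weights in $[1/M,1]$ be arbitrary, let $g$ items have finite supply, and let the values in $(0,M]$ be $\phi$-smooth. Then Procedure BATCH-GREEDY finds an optimal packing in expected time*

$$O\big(n\phi\,(g+\log M)^2\log^6M\big).$$

*For the integer knapsack problem, where $g=0$, this is $O(n\phi\log^8M)$. For any $g$, with probability $1-O(M^{-10})$, LIST is not called and the units selected in the loop form an optimal packing.*

**Proof.** Since $n$, $\phi$ and $L$ are at most $M$, Lemma 7 gives

$$\Pr[\mu\le\eta]=O(M^3\eta).\tag{9}$$

Taking $\eta=M^{-13}$ and applying Theorem 6(b) proves the last assertion. We divide the running time into three parts.

*The loop when $\mu>\rho$.* By Lemma 7,

$$\mathrm E\Big[\frac{\mathbf 1\{\mu_i>\rho\}}{\mu_i}\Big]\le1+\int_1^{1/\rho}\Pr[\mu_i\le1/s]\,ds=O(\phi L^2).$$

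By Theorem 6(a), this part contributes $O(n\phi K^2L^6)$ to the expected time.

*The loop when $\mu\le\rho$.* By (9), this event has probability $O(M^{-19})$. By Theorem 6(a), it contributes $O(nK^2L^2M^{-2})$.

*LIST.* It is called with probability $O(M^{-10})$. The set $F(2M^{-5})$ is never empty, and Lemma 8 gives

$$\mathrm E|F(2M^{-5})|-1\le e^{4/M^2}-1=O(M^{-2}).$$

By Theorem 6(c), LIST contributes $O(1)$.

The total is $O(n\phi K^2L^6)$, and $K=g+54L$. □

The procedure does not need to know the distribution. It needs only the bound $M$, and overestimating $M$ affects only the logarithmic factors.

A better exponent of $\phi$ would have a consequence for worst-case instances. Suppose we must decide whether an integer $B$ is a nonnegative integer combination of integers $1\le a_1,\dots,a_n\le B$. Put $w_i=a_i/B$, and draw the values $v_i$ independently and uniformly from $[a_i,\,a_i(1+1/(2B))]$. These values are $(2B+1)$-smooth, and we may take $M=O(n+B)$.

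A packing of weight 1 has value at least $B$. Any other packing has value at most $(B-1)(1+1/(2B))<B$. The optimal packing therefore answers the question. For $0<\varepsilon\le1$, an average bound of $\phi^{1-\varepsilon}(n\log M)^{O(1)}$ would thus solve every instance of this NP-complete problem in expected time $B^{1-\varepsilon}(n\log B)^{O(1)}$, in the same model of computation with access to random reals.

## 5. Conclusion

When the values are $\phi$-smooth, the integer knapsack problem can be solved exactly in average time $n\phi$, up to factors polylogarithmic in $M$. This holds for arbitrary weights and without independence. Three questions remain.

First, smoothness excludes instances in which each value is a function of the weight, such as the strongly correlated class of [14]. It also excludes instances in which only the weights are random. It would be useful to know whether a similar bound holds for smooth weights and arbitrary values.

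Second, we have not tried to reduce the constants or the power of $\log M$, and we make no claim about practical speed. We do not know whether the dependence on the magnitudes of the data can be removed altogether.

Finally, the example in Section 1 shows that smoothness alone gives no positive lower bound on the parameter $p$ of [12] for the total-value and density-ordered heuristics. Our results do not determine $p$ for those two heuristics under particular distributions.
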